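\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\newcommand{\psh}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Lower Bounds on the Bias of Every Karcher Mean in a Finite Quotient under White Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A template $t_0$, observed after random isometric transformations and with noise of level $\sigma$, is commonly estimated by minimizing the variance in the quotient space. Devilliers, Pennec and Allassonni\`ere proved that the bias of a \emph{global} minimizer lies between $\sigma K-2\|t_0\|$ and $\sigma K+2\|t_0\|$, where $K$ depends only on the group action and on the standardized noise. Descent algorithms only guarantee \emph{local} minimizers, called Karcher means, and we ask whether one of these can escape the bias.

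For white Gaussian noise and cyclic shifts of $N\geq3$ pixels, we prove that every local minimizer of the population variance obeys the same two bounds when $N$ is odd. When $N$ is even, the lower bound holds with $K\sqrt{1-1/N}$ in place of $K$, and for fixed $N$ the bias is still $\sigma K+O(\|t_0\|)$. For the null template, every local minimizer is global. We also give a lower bound for other finite groups in high dimension. The proofs rest on the Gaussian multi-bubble theorem, and the value of $K$ comes from a recent preprint of Mulgund. Three examples mark the limits of these results. Non-global Karcher means do exist. A fixed point of the max-max algorithm can have a bias smaller by a factor of order $\sqrt{\log N}$. With a white but non-Gaussian noise, a Karcher mean can have a bias smaller by a factor of order $N^{1/4}$.
\end{abstract}

\tableofcontents

\section{Introduction}
In signal processing and in computational anatomy, a prototype is often computed by registering the observations and averaging them. The ideal form of this procedure is the Fr\'echet mean in quotient space, which is inconsistent in the presence of noise~\cite{big,mio,dev}. Devilliers, Pennec and Allassonni\`ere~\cite{dpa} determined its bias at large noise (see also~\cite{ent}). They also showed that the algorithm used in practice, max-max~\cite{all}, generically stops at a local minimum of the empirical variance, and they report finding many different local minima. Their proof of inconsistency, however, needs a global minimum. It leaves open the possibility that a local minimum has a much smaller bias.

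\textbf{Notation:} the observations lie in $H=\R^N$, on which a finite group $G$ of order $n\geq 2$ acts faithfully by orthogonal maps. We write $\bar x=\frac1n\sum_g g\cdot x$. The letter $Z$ denotes a standard Gaussian vector, and $M_n$ is the expected maximum of $n$ independent standard Gaussian variables, so that $M_n\sim\sqrt{2\log n}$. By the \emph{translation case} we mean that $G$ is an abelian group of order $N$ which has an element of order greater than $2$, and that it acts on $H=\R^G$ by translating the coordinates. This covers the cyclic shifts $\Z/N\Z$, $N\ge3$, used in the experiments of~\cite{dpa}, as well as translations of periodic images.

\textbf{The generative model} is that of~\cite{dpa}:
\begin{equation*}
Y=\phi\cdot t_0+\sigma\epsilon,\qquad \E(\epsilon)=0,\quad \E(\|\epsilon\|^2)=1,
\end{equation*}
where $\phi\in G$ has an arbitrary law and is independent of $\epsilon$. The noise is \emph{white Gaussian} if $\epsilon=Z/\sqrt N$. In that case $s=\sigma/\sqrt N$ is the standard deviation of one pixel.

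\textbf{Quotient space and Karcher mean:} the (population) variance at $x\in H$ is
\begin{equation}
F(x)=\E\Big(\min_{g}\|g\cdot x-Y\|^2\Big)=\|x\|^2-2h(x)+\E(\|Y\|^2),
\label{var}
\end{equation}
where $h(x)=\E(\max_g\psh{g\cdot x}{Y})$. A \emph{Fr\'echet mean} is a global minimizer of $F$, and a \emph{Karcher mean} is a local minimizer. The consistency bias of $m$ is $CB(m)=\min_g\|g\cdot m-t_0\|$. Theorem~1 of~\cite{dpa} states that a Fr\'echet mean $m$ satisfies
\begin{equation}
\sigma K-2\|t_0\|\leq CB(m)\leq\sigma K+2\|t_0\|,\qquad K=\sup_{\|v\|=1}\E\Big(\max_g\psh{g\cdot v}{\epsilon}\Big).
\label{ineg}
\end{equation}

\textbf{Questions:}
\begin{itemize}
\item Does the lower bound in~\eqref{ineg} hold for every Karcher mean?
\item Does it even hold for every fixed point of the max-max algorithm, and for every noise?
\end{itemize}

\textbf{Contribution:} for white Gaussian noise in the translation case, we answer the first question positively. The constants are unchanged when $N$ is odd, and $K$ loses a factor $\sqrt{1-1/N}$ when $N$ is even. We obtain a bound of the same kind for other finite groups in high dimension. Both parts of the second question have a negative answer, with a gap which grows with $N$.

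To our knowledge, no lower bound of order $\sigma K$ was known for local minima. The closest works are the following. Mixon, Needham and Willey~\cite{mix}, following Kendall, prove that the Karcher mean is unique inside a small ball containing the data, which is far from our regime. Fan, Sun, Wang and Wu~\cite{fan} study the local minima of the negative log-likelihood in the same model, which is a different function. Balanov, Huleihel and Bendory~\cite{bal} study the average of pure noise registered to a fixed reference.

Section~\ref{sec:inc} states the lower bounds, and Section~\ref{sec:max} relates them to the max-max algorithm. Section~\ref{sec:ex} gives two further examples. The main proofs are in Appendix~\ref{sec:proof}.

\section{Inconsistency of the Karcher Means}
\label{sec:inc}
Our main theorem holds for all templates and all noise levels.

\begin{theorem}
\label{theo1}
Consider the translation case with white Gaussian noise, for which $K=M_N/\sqrt{N-1}$. Let $t_0\in H$ and $\sigma>0$, and let $m$ be any Karcher mean.
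\begin{enumerate}
\item If $N$ is odd, then $\ \sigma K-2\|t_0\|\leq CB(m)\leq\sigma K+2\|t_0\|$.
\item For every $N$,
\begin{equation*}
\sqrt{1-\tfrac1N}\;\sigma K-2\|t_0\|\leq CB(m)\leq\sigma K+2\|t_0\|.
\end{equation*}
Moreover $|CB(m)-\sigma K|\leq C_G\|t_0\|$, where $C_G$ depends only on $G$.
\item If $t_0=0$, then $m$ is a Fr\'echet mean. The Karcher means are then exactly the vectors of norm $\sigma K$ and of zero sum whose Fourier coefficients at the nonzero frequencies all have the same modulus.
\end{enumerate}
\end{theorem}

In particular $CB(m)=\sigma K+O(1)$ as $\sigma\to\infty$, uniformly over the Karcher means, so the constant $K$ cannot be improved. No choice of local minimum can reduce the leading term of the bias. For the value $N=64$ used in~\cite{dpa}, the factor $\sqrt{1-1/N}$ exceeds $0.99$.

A part of this conclusion needs no commutativity.

\begin{theorem}
\label{theo2}
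Let a finite group of order $n\ge2$ act faithfully and orthogonally on $\R^N$, and let the noise be white Gaussian. Put
\begin{equation*}
\delta=\min\Big\{1,\ \min_{g\neq e}\Big(1-\frac{\operatorname{tr}g}{N}\Big)\Big\},\qquad
\vartheta=\max\Big\{0,\ \sqrt\delta-\frac{3+\sqrt{8\log n}}{\sqrt N}\Big\}.
\end{equation*}
For every $t_0$ and every $\sigma>0$, every Karcher mean satisfies
\begin{equation*}
CB(m)\geq\vartheta\, sM_n-2\|t_0\|\geq\vartheta\sqrt{1-\tfrac1n}\;\sigma K-2\|t_0\|.
\end{equation*}
\end{theorem}

If $G$ permutes the pixels, then $\delta$ is the smallest fraction of pixels moved by an element $g\neq e$. The factor in front of $\sigma K$ is therefore $1-O(\sqrt{\log N/N})$ for any group acting on itself. The same is true for the group of translations, quarter turns and reflections of a square periodic image.

The proofs are given in Appendix~\ref{sec:proof}. Here is their outline, with $s=1$.
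\begin{itemize}
\item Registration to $m$ cuts $H$ into $n$ cones. Each wall between two cones has a Gaussian area $A$, and separates two points of the orbit of $m$ at a distance $d$. Stationarity gives $\|m\|^2\geq\sum Ad$.
\item Local minimality bounds $\sum A/d$ from above. In the translation case we get this by rotating one Fourier phase of $m$ at a time.
\item By the Cauchy--Schwarz inequality, $\|m\|$ is then at least a multiple of the total area $\sum A$.
\item The multi-bubble theorem of Milman and Neeman~\cite{mil} bounds this area from below, and a transport inequality accounts for the template.
\end{itemize}

The bound is exact because the regular simplex is extremal in two opposite senses. Its cones have the \emph{smallest} total area~\cite{mil}, so for the null template no Karcher mean has a smaller norm than the simplex. It also has the \emph{largest} mean width, by a recent preprint of Mulgund~\cite{mul}, so no Karcher mean has a larger norm.

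We use~\cite{mul} only to express the bounds in terms of $K$, to obtain $C_G$, and to prove Part~3, on which Proposition~\ref{prop:local} depends. In the translation case, the bound $CB(m)\geq sM_N-2\|t_0\|$ is independent of~\cite{mul}. So is the elementary estimate $M_N/\sqrt{N-1}\leq K\leq\sqrt{2\log N/N}$, whose two sides are equivalent as $N\to\infty$.

\section{Karcher Means and the Max-Max Algorithm}
\label{sec:max}
\subsection{A Fixed Point of the Algorithm Can Escape the Bias}
With the whole distribution at hand, one step of max-max replaces $m$ by the expectation of $Y$ registered to $m$. Being a fixed point of this map is not enough for Theorem~\ref{theo1}.

\begin{proposition}
\label{prop:fix}
Let $G=\Z/N\Z$ with $N\geq3$, and let the noise be white Gaussian. Let $V$ be the plane of the sinusoids of a frequency prime to $N$, and suppose that $t_0\perp V$. For any unit vector $v\in V$, the point
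\begin{equation*}
m=\bar t_0+s\sqrt{\frac\pi2}\;\frac{\sin(\pi/N)}{\pi/N}\,v
\end{equation*}
is a fixed point of max-max, and the registration to $m$ is almost surely unique. Its bias is at most $s\sqrt{\pi/2}+\|t_0\|$, whereas $\sigma K\sim s\sqrt{2\log N}$.
\end{proposition}

\begin{proof}
The orbit of $v$ is a regular $N$-gon in $V$, and the registration depends only on the component of the noise in $V$. It is thus almost surely unique, uniform on $G$, and independent of $\phi$ and of the rest of the noise. After registration, the template has expectation $\bar t_0$ and the noise orthogonal to $V$ has expectation $0$. The noise in $V$ has a radius of mean $s\sqrt{\pi/2}$, and an independent direction which is uniform in the sector of half-angle $\pi/N$ around $v$. Summing the three expectations gives $m$. The bound on the bias follows from $\|t_0-\bar t_0\|\leq\|t_0\|$.
\end{proof}

\subsection{What Holds for a Finite Sample}
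Let $F_I$ be the variance~\eqref{var} computed from $I$ independent observations. Fix $r>0$, and suppose that $\hat m_I$ minimizes $F_I$ on the ball of radius $r$ centered at $\hat m_I$. Optimality along the ray through $\hat m_I$ gives $\|\hat m_I\|\leq\frac1I\sum_i\|Y_i\|$. Almost surely, $F_I\to F$ uniformly on bounded sets. Hence $(\hat m_I)$ is bounded and its accumulation points are Karcher means of $F$, to which Theorems~\ref{theo1} and~\ref{theo2} apply.

We make no claim about empirical local minima whose basins shrink as $I\to\infty$. These could lie close to fixed points such as those of Proposition~\ref{prop:fix}.

\section{Examples with Cyclic Shifts}
\label{sec:ex}
\subsection{A Karcher mean which is not a Fr\'echet mean}
Part~3 of Theorem~\ref{theo1} does not extend to all templates, so Parts~1 and~2 concern points which~\cite{dpa} does not cover. The mechanism is a cubic term in the Fourier phases, as for the likelihood in~\cite{fan}.

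\begin{proposition}
\label{prop:local}
Let $G=\Z/N\Z$ with $N\geq19$, and let the noise be white Gaussian. There is a template such that, for all large $\sigma$, some Karcher mean is not a Fr\'echet mean.
\end{proposition}

\begin{proof}
Put $J=\{1,2,3,4,6\}$ and $t_0(x)=\sum_{j\in J}r_j\cos(2\pi jx/N)$, with $r_1=r_2=r_4=1$, $r_3=\eta$ and $r_6=\eta^{-2}$. The small number $\eta>0$ is fixed below. Divide the data by $s$, so that the template becomes $ut_0$ with $u=1/s\to0$.

Let $p$ be the vector of the moduli of the Fourier coefficients of $m$. Then $h(m)=\Psi_p(ua)$, where $\Psi_p(b)=\E\max_g(b_g+\psh{g\cdot m}{Z})$ depends on $m$ only through $p$, and $a_g=\psh{g\cdot m}{t_0}$. Up to a positive constant,
\begin{equation*}
a_g=\sum_{j\in J}p_jr_j\cos(2\pi jg/N+\theta_j),
\end{equation*}
where the $\theta_j$ are, up to sign, the phases of $m$.

Let $p^*$ be the flat spectrum of Part~3 of Theorem~\ref{theo1}. For $p$ near $p^*$, the vector $(\psh{g\cdot m}{Z})_g$ minus its average is a nondegenerate Gaussian vector of the zero-sum hyperplane. So $\Psi_p(b)$ is smooth in $(p,b)$. It is invariant under cyclic shifts of $b$, so its Taylor terms of order at most two, evaluated at $b=ua$, do not depend on $\theta$. Hence, uniformly,
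\begin{equation}
h(m)=\Gamma(p,u)+u^3C_p(\theta)+O(u^4),
\label{cubic}
\end{equation}
with $C_p(\theta)$ continuous in $(p,\theta)$.

The function $\Psi_{p^*}$ is a rescaling of $b\mapsto\E\max_g(b_g+Z_g)$. The third differential of the latter at $0$ is invariant under permutations and under the addition of constants, so it equals $c\sum_g(b_g-\bar b_g)^3$. Its mixed derivative in three distinct coordinates is $2c/N^2=\int(\Phi')^3\Phi^{N-3}$, where $\Phi$ is the Gaussian distribution function. Thus $c>0$. Since $N>18$, expanding $\sum_ga_g^3$ shows that $C_{p^*}$ is a positive multiple of
\begin{align*}
C(\theta)={}&\cos(2\theta_1-\theta_2)+\cos(2\theta_2-\theta_4)+\cos(2\theta_3-\theta_6)+2\eta^{-2}\cos(\theta_2+\theta_4-\theta_6)\\
&+2\eta\cos(\theta_1+\theta_2-\theta_3)+2\eta\cos(\theta_1+\theta_3-\theta_4).
\end{align*}
This function is constant in the direction $(1,2,3,4,6)$, which spans the common kernel of the first four linear forms. The point $\theta^0=(0,0,\pi,0,0)$ is critical, and the first four cosines equal $1$ there. For small $\eta$, the Hessian at $\theta^0$ is therefore negative definite transversally to that direction. So the circle $\theta^0+\R(1,2,3,4,6)$ has a closed neighborhood $U$ on which $C\leq C(\theta^0)$, with strict inequality on $\partial U$. On the other hand $C(0)=C(\theta^0)+8\eta$.

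Minimize $F$ over the compact set of the $m$ such that $p$ lies in a small closed neighborhood of $p^*$ and $\theta\in U$. By Part~3 of Theorem~\ref{theo1}, the minimizer satisfies $p\to p^*$ as $u\to0$. For small $u$ it also satisfies $\theta\notin\partial U$, since otherwise, by~\eqref{cubic}, replacing $\theta$ by $\theta^0$ would decrease $F$. It is thus a Karcher mean. Replacing $\theta$ by $0$ does decrease $F$, so it is not a Fr\'echet mean.
\end{proof}

\subsection{A white noise for which a Karcher mean escapes the bias}
Inequalities~\eqref{ineg} hold for Fr\'echet means whatever the law of the noise. This is false for Karcher means, even if the noise is stationary and has the covariance of white Gaussian noise.

Let $N=k^2+1$ with $k\geq2$, let $G=\Z/N\Z$, and let $(e_i)$ be the canonical basis. Take $(i,j)$ uniform among the pairs of distinct pixels, take an independent uniform sign $\zeta$, and put
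\begin{equation*}
\epsilon=c\,(e_i-e_j)+\frac{\zeta}{N}(1,\dots,1),\qquad c=\sqrt{\frac{N-1}{2N}}.
\end{equation*}
This noise is centered and exchangeable, and its covariance is $\mathrm{Id}/N$.

\begin{proposition}
\label{prop:spike}
For this noise $K\geq3/5$. Yet for every $t_0$ and every $\sigma>4\sqrt{N/k}\,\|t_0\|$, there is a Karcher mean with $CB(m)\leq\sigma N^{-1/4}+\|t_0\|$.
\end{proposition}

\begin{proof}
Taking $v=e_0$ in~\eqref{ineg} gives $K\geq c\geq3/5$. Let $S_+=\{1,\dots,k\}$ and $S_-=\{0,-k,\dots,-(k-1)k\}$. These sets are disjoint modulo $N$, and each nonzero residue can be written in exactly one way as $a-b$ with $a\in S_+$ and $b\in S_-$. Put
\begin{equation*}
m_0=\frac ck\big(\mathbf 1_{S_+}-\mathbf 1_{S_-}\big),\qquad m=\bar t_0+\sigma m_0,
\end{equation*}
so that $\|m_0\|=\sqrt{k/N}\leq N^{-1/4}$.

Exactly one shift $g$ sends $i$ into $S_+$ and $j$ into $S_-$. It gives $\psh{m_0}{g\cdot\epsilon}=2c^2/k$, and every other shift gives at most $c^2/k$. The resulting gap in $\psh{m}{g\cdot Y}$ is $\sigma^2c^2/k=\sigma^2k/(2N)$. This exceeds $2\sigma\|m_0\|\|t_0\|$, which bounds the effect of the template. So $g$ is the unique registration of $Y$ to $m$.

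This shift is uniform and independent of $\phi$, and it sends $(i,j)$ to a uniform element of $S_+\times S_-$. Hence $\E(g\cdot Y)=m$. Since $Y$ takes finitely many values, the registrations do not change near $m$, and there $F(x)=F(m)+\|x-m\|^2$. Finally $CB(m)\leq\sigma\|m_0\|+\|t_0-\bar t_0\|$.
\end{proof}

\section{Discussion and Conclusion}
For translations and white Gaussian noise, the large-noise bias found in~\cite{dpa} does not come from insisting on a global minimum: every local minimum of the variance shares it. Propositions~\ref{prop:fix} and~\ref{prop:spike} show that local minimality cannot be weakened to being a fixed point, and that Gaussian noise cannot be weakened to white noise. As in~\cite{dpa}, the lower bounds are informative only when $\|t_0\|<\sigma K/2$.

Two questions remain. We do not know whether one can take $C_G=2$ for even $N$. The obstacle is the highest frequency, whose phase cannot be rotated. We also do not know whether, under white Gaussian noise, $CB(m)\geq c\,\sigma K-2\|t_0\|$ holds with an absolute constant $c>0$ for all finite groups. Theorem~\ref{theo2} says nothing when $\log n$ exceeds $\delta N$, as for the group of all permutations of the pixels.

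\begin{thebibliography}{DATP17b}
\bibitem[AAT07]{all} S.~Allassonni\`ere, Y.~Amit, A.~Trouv\'e. Towards a coherent statistical framework for dense deformable template estimation. \emph{J. R. Stat. Soc. B} 69, 2007.
\bibitem[BC11]{big} J.~Bigot, B.~Charlier. On the consistency of Fr\'echet means in deformable models for curve and image analysis. \emph{Electron. J. Stat.} 5, 2011.
\bibitem[BHB24]{bal} A.~Balanov, W.~Huleihel, T.~Bendory. Einstein from noise: statistical analysis. arXiv preprint, 2024.
\bibitem[BM05]{bur} S.~Burer, R.~Monteiro. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103, 2005.
\bibitem[DATP17a]{dev} L.~Devilliers, S.~Allassonni\`ere, A.~Trouv\'e, X.~Pennec. Template estimation in computational anatomy: Fr\'echet means in top and quotient spaces are not consistent. \emph{SIAM J. Imaging Sci.} 10, 2017.
\bibitem[DATP17b]{ent} L.~Devilliers, S.~Allassonni\`ere, A.~Trouv\'e, X.~Pennec. Inconsistency of template estimation by minimizing of the variance/pre-variance in the quotient space. \emph{Entropy} 19, 2017.
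\bibitem[DPA17]{dpa} L.~Devilliers, X.~Pennec, S.~Allassonni\`ere. Inconsistency of template estimation with the Fr\'echet mean in quotient space. arXiv:1703.01232, 2017.
\bibitem[FSWW23]{fan} Z.~Fan, Y.~Sun, T.~Wang, Y.~Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. \emph{Comm. Pure Appl. Math.} 76, 2023.
\bibitem[MHP17]{mio} N.~Miolane, S.~Holmes, X.~Pennec. Template shape estimation: correcting an asymptotic bias. \emph{SIAM J. Imaging Sci.} 10, 2017.
\bibitem[MN22]{mil} E.~Milman, J.~Neeman. The Gaussian double-bubble and multi-bubble conjectures. \emph{Ann. of Math.} 195, 2022.
\bibitem[MNW26]{mix} D.~G.~Mixon, T.~Needham, N.~Willey. Certifiably correct Fr\'echet means in orbit spaces. arXiv:2610.24191, 2026.
\bibitem[Mul26]{mul} A.~Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
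\bibitem[Tal96]{tal} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\end{thebibliography}

\appendix
\section{Proofs of Theorems~\ref{theo1} and~\ref{theo2}}
\label{sec:proof}
We rely on three results. The Gaussian area of a hypersurface is the integral over it of the standard Gaussian density.
\begin{description}
\item[Multi-bubble theorem \cite{mil}.] Let $2\leq n\leq D+1$, and let $\pi_1,\dots,\pi_n>0$ have sum $1$. Among the partitions of $\R^D$ into $n$ cells of standard Gaussian measures $\pi_i$, the total Gaussian area of the interfaces is minimized by the Voronoi cells of $n$ suitably placed equidistant points.
\item[Transport inequality \cite{tal}.] If $Z'$ has relative entropy $\mathcal H$ with respect to the law of $Z$, there is a coupling such that $\E(\|Z-Z'\|^2)\leq2\mathcal H$.
\item[Simplex mean width theorem {\cite[Section 7.3]{mul}}.] Unit vectors $v_1,\dots,v_n$ satisfy $\E\max_i\psh{v_i}{Z}\leq\sqrt{n/(n-1)}\,M_n$. Equality holds if and only if $\psh{v_i}{v_j}=-1/(n-1)$ for all $i\neq j$.
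\end{description}
The last result gives $\sigma K\leq s\sqrt{n/(n-1)}\,M_n$. In the translation case, equality is reached at $v=(e_0-\bar e_0)/\|e_0-\bar e_0\|$, so $K=M_N/\sqrt{N-1}$.

We divide the data by $s$ and put $t=t_0/s$, $\tau=\|t\|$ and $w=\sqrt N K$. The law of $Z$ is invariant under $G$, so $F$ does not depend on the law of $\phi$. We may thus take $Y=t+Z$, whose density we call $f_t$. Since $|CB(m)-\|m\||\leq\tau$ in these units, it is enough to estimate $\|m\|$.

\subsection{First and Second Order Conditions}
Call $m$ \emph{regular} if the points $g\cdot m$ are all distinct. For such an $m$, let $\Omega_g$ be the open cone of the $y$ for which $g$ is the only maximizer of $\psh{g\cdot m}{y}$. It contains $g\cdot m$. Let $g_*$ be the index of the cone which contains $Y$.

Let $W_{gg'}$ be the wall on which the maximizers are exactly $g$ and $g'$. It is a relatively open, possibly empty, subset of a hyperplane. Three points of a sphere are never collinear, so the walls cover the boundaries of the cones up to a set of codimension $2$. Put
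\begin{equation*}
A_{gg'}=\int_{W_{gg'}}f_t,\quad d_{gg'}=\|g\cdot m-g'\cdot m\|,\quad P=\sum A_{gg'},\quad Q=\sum\frac{A_{gg'}}{d_{gg'}}.
\end{equation*}
Sums without an index run over the unordered pairs $\{g,g'\}$, and $g-g'$ denotes the difference of the two linear maps.

\begin{lemma}
\label{lem:cond}
A Karcher mean $m$ is regular, and for all $\xi\in H$,
\begin{gather}
\psh{m}{\xi}=\E\psh{g_*\cdot\xi}{t}+\sum\frac{A_{gg'}}{d_{gg'}}\psh{(g-g')\xi}{(g-g')m},\label{first}\\
\sum\frac1{d_{gg'}}\int_{W_{gg'}}\psh{(g-g')\xi}{y}^2f_t(y)\leq\|\xi\|^2.\label{second}
\end{gather}
Any regular $m$ which satisfies~\eqref{first} also satisfies
\begin{equation}
\sum A_{gg'}d_{gg'}\leq\|m\|^2=h(m),\qquad\|m\|\leq w+\tau,\qquad\|m\|\geq P/\sqrt Q.
\label{norm}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\xi$. For $\eta>0$, let
\begin{equation*}
\Delta_\eta(y)=\max_g\psh{g\cdot(m+\eta\xi)}{y}+\max_g\psh{g\cdot(m-\eta\xi)}{y}-2\max_g\psh{g\cdot m}{y}\geq0.
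\end{equation*}
By local minimality and~\eqref{var}, $\E\Delta_\eta(Y)\leq\eta^2\|\xi\|^2$ for small $\eta$.

Suppose that $k\neq e$ fixes $m$, and choose $\xi$ with $k\cdot\xi\neq\xi$. If $g$ is a maximizer for $y$, then so is $gk$. Therefore $\Delta_\eta(y)\geq\eta\min_g|\psh{g\cdot(\xi-k\cdot\xi)}{y}|$. The expectation of the right-hand side is a positive multiple of $\eta$, which is a contradiction. So $m$ is regular.

It follows that $h$ is differentiable at $m$, and that $\psh m\xi=\E\psh{g_*\cdot\xi}{t+Z}$. The inner unit normal of $\Omega_g$ along $W_{gg'}$ is $(g-g')m/d_{gg'}$. The divergence theorem thus gives
\begin{equation}
\E\big(Z\,\mathbf 1_{Y\in\Omega_g}\big)=\sum_{g'\neq g}\frac{A_{gg'}}{d_{gg'}}(g-g')m,
\label{div}
\end{equation}
and~\eqref{first} follows by grouping the two terms of each pair.

Near a compact subset of $W_{gg'}$ and for small $\eta$, only $g$ and $g'$ compete. At a point $y$ whose signed distance from the wall is $x$, we then have
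\begin{equation*}
\Delta_\eta(y)=\big(\eta|\psh{(g-g')\xi}{y}|-d_{gg'}|x|\big)^+.
\end{equation*}
Integrate in $x$, using $\int(a-d|x|)^+dx=a^2/d$. Then integrate over the compact subset, sum over the walls, divide by $\eta^2$ and let $\eta\to0$. Exhausting each wall by compact subsets gives~\eqref{second}.

Now let $m$ be regular and satisfy~\eqref{first}. With $\xi=m$ we get
\begin{equation*}
\|m\|^2=\E\psh{g_*\cdot m}{t}+\sum A_{gg'}d_{gg'}=h(m)\leq\|m\|(\tau+w).
\end{equation*}
The function $u\mapsto\E\max_g\psh{g\cdot m}{ut+Z}$ is convex. Its derivative at $1$ is $\E\psh{g_*\cdot m}{t}$. Its derivative at $0$ is $\psh{\bar m}{t}$, which equals $\|\bar m\|^2$ by~\eqref{first} with $\xi=\bar m$. Hence $\E\psh{g_*\cdot m}{t}\geq0$, which proves the first inequality of~\eqref{norm}. The last one follows from $P^2\leq Q\sum A_{gg'}d_{gg'}$.
\end{proof}

\subsection{A Lower Bound on the Area of the Walls}
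\begin{lemma}
\label{lem:area}
For every regular $m$, we have $\sqrt2\,P\geq M_n-\sqrt{1-1/n}\;\tau$.
\end{lemma}

\begin{proof}
Let $\pi_g>0$ be the probability that $Y\in\Omega_g$. The sets $\Omega_g-t$ have standard Gaussian measures $\pi_g$, and the total Gaussian area of their interfaces is $P$. Taking their products with a Euclidean space changes neither quantity, so the condition on the dimension in the multi-bubble theorem is harmless. That theorem gives $P\geq P_b$. Here $P_b$ is the total area for the partition of $\R^G$ according to $g_b(z)=\operatorname{argmax}_g(z_g+b_g)$, and $b\in\R^G$ is such that $g_b(Z)$ has law $\pi$. In the rest of this proof, $Z$ is standard Gaussian in $\R^G$.

The walls of this partition have normals $(e_g-e_{g'})/\sqrt2$, so the computation~\eqref{div} gives $\E(Z_{g_b(Z)})=\sqrt2P_b$. Let $\gamma$ be any random index of law $\pi$, coupled with $Z$ in any way. Then $Z_\gamma+b_\gamma\leq Z_{g_b(Z)}+b_{g_b(Z)}$, and the two terms in $b$ have the same expectation. Therefore
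\begin{equation}
\sqrt2\,P\geq\E(Z_\gamma).
\label{coupling}
\end{equation}

We build $\gamma$ by transport, in the manner of Marton's proof of concentration. Let $g_0(z)=\operatorname{argmax}_gz_g$, let $Z'$ have density $n\pi_{g_0(z)}$ with respect to the law of $Z$, and put $\gamma=g_0(Z')$. Then $\gamma$ has law $\pi$, and the relative entropy of $Z'$ is $\sum_g\pi_g\log(n\pi_g)$. By symmetry, each cone $\Omega_g$ has probability $1/n$ under $\mathcal N(0,\mathrm{Id})$, while it has probability $\pi_g$ under $\mathcal N(t,\mathrm{Id})$. The data processing inequality thus bounds this entropy by $\tau^2/2$. So we can couple $Z$ and $Z'$ with $\E(\|Z-Z'\|^2)\leq\tau^2$.

Put $u_g=e_g-\frac1n(1,\dots,1)$, which has norm $\sqrt{1-1/n}$. By symmetry, the conditional expectation of $\psh{u_g}{Z}$ given $g_0(Z)=g$ equals $M_n$ for every $g$. Hence $\E\psh{u_\gamma}{Z'}=M_n$, and
\begin{equation*}
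\E(Z_\gamma)=\E\psh{u_\gamma}{Z}\geq M_n-\sqrt{1-1/n}\;\tau.
\end{equation*}
We conclude with~\eqref{coupling}.
\end{proof}

\subsection{Proof of Theorem~\ref{theo1}}
The upper bounds follow from~\eqref{norm}. For a character $\chi$ of $G$, let $V_\chi$ be the span of its real and imaginary parts, and let $m_\chi$ be the projection of $m$ on $V_\chi$. For $\xi\in V_\chi$ we have $\|(g-g')\xi\|=|\chi(g)-\chi(g')|\,\|\xi\|$. Put
\begin{equation*}
\lambda_\chi=\sum\frac{A_{gg'}}{d_{gg'}}|\chi(g)-\chi(g')|^2.
\end{equation*}
Equation~\eqref{first} with $\xi=m_\chi$ reads
\begin{equation}
(1-\lambda_\chi)\|m_\chi\|^2=\E\psh{g_*\cdot m_\chi}{t}.
\label{mode}
\end{equation}

\textbf{Step 1: if $m_\chi=0$, then \eqref{second} implies $\lambda_\chi\leq1$.} This is the familiar use of a rank deficiency in low-rank optimization~\cite{bur}. When $m_\chi=0$, the walls are invariant under translation by $V_\chi$, and $f_t$ factorizes along $V_\chi$ and its orthogonal complement. For a unit vector $\xi\in V_\chi$, the integral in~\eqref{second} therefore equals
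\begin{equation*}
A_{gg'}\,\E\big(\psh{(g-g')\xi}{t+Z}^2\big)\geq A_{gg'}|\chi(g)-\chi(g')|^2.
\end{equation*}

\textbf{Step 2: if $m$ is a Karcher mean and $\chi$ is not real, then $\lambda_\chi\leq1$.} By Step~1 we may assume that $m_\chi\neq0$. Let $R_\theta$ rotate the plane $V_\chi$ by the angle $\theta$ and fix its orthogonal complement. This map commutes with $G$ and preserves the law of $Z$, so
\begin{equation*}
h(R_\theta m)=\E\max_g\psh{g\cdot m}{R_{-\theta}t+Z}\geq\E\psh{g_*\cdot m}{R_{-\theta}t+Z},
\end{equation*}
where $g_*$ is still the registration of $t+Z$. Since $\|R_\theta m\|=\|m\|$, local minimality gives $h(R_{\pm\theta}m)\leq h(m)$ for small $\theta$. Adding the two inequalities, we find
\begin{equation*}
0\geq h(R_\theta m)+h(R_{-\theta}m)-2h(m)\geq2(\cos\theta-1)\,\E\psh{g_*\cdot m_\chi}{t}.
\end{equation*}
The right-hand side of~\eqref{mode} is thus nonnegative, and $\lambda_\chi\leq1$.

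\textbf{Step 3: summing over the characters.} For $g\neq g'$, the sum of $|\chi(g)-\chi(g')|^2$ over all characters is $2N$. So if $\lambda_\chi\leq\Lambda$ for every nontrivial $\chi$, then $2NQ\leq(N-1)\Lambda$. Recall that $w=\sqrt{N/(N-1)}\,M_N$. By~\eqref{norm} and Lemma~\ref{lem:area},
\begin{equation}
\lambda_\chi\leq\Lambda\ \text{ for all }\chi\neq1\quad\Longrightarrow\quad\|m\|\geq(w-\tau)/\sqrt\Lambda.
\label{key}
\end{equation}
If $N$ is odd, no nontrivial character is real, and Step~2 allows $\Lambda=1$. This proves Part~1.

In general the real characters form a subgroup, whose order $r$ is less than $N$ because $G$ has an element of order greater than $2$. The sum of $|\chi(g)-\chi(g')|^2$ over this subgroup is $0$ or $2r$. The sum over the $N-r$ other characters is thus at least $2(N-r)$, and Step~2 gives
\begin{equation}
Q\leq\tfrac12.
\label{half}
\end{equation}
By~\eqref{norm} and Lemma~\ref{lem:area}, $\|m\|\geq M_N-\tau$. This is the first assertion of Part~2.

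\textbf{Step 4: vanishing templates.} Let $t^j\to0$, and let $m^j$ be a Karcher mean for the template $t^j$. This sequence is bounded by~\eqref{norm}. Suppose that $m^j\to m$. We show that $\|m\|=w$ and that the orbit of $m$ is a centered regular simplex.

First, $m$ is regular. Otherwise its stabilizer $G_m$ has at least two elements. Take a small closed ball $B$ centered at $m$. For large $j$, only the cones of $m^j$ indexed by $G_m$ meet $B$. The group $G_m$ preserves $B$ and permutes these cones transitively, so they cut $B$ into parts of equal volume. By the relative isoperimetric inequality in $B$, the sum of the $A_{gg'}$ over $g,g'\in G_m$ stays bounded away from $0$. But $d_{gg'}\to0$ for these pairs, which contradicts~\eqref{half}.

Next, $m$ satisfies~\eqref{first} and~\eqref{second} with $t=0$. For~\eqref{first}, use its form $\psh m\xi=\E\psh{g_*\cdot\xi}{t+Z}$ and the almost sure convergence of the registrations. For~\eqref{second}, map the hyperplane of a wall of $m$ onto the corresponding hyperplane of $m^j$ by orthogonal maps tending to the identity. Each point of the wall of $m$ is eventually mapped into the wall of $m^j$, so Fatou's lemma applies.

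Now~\eqref{mode} gives $\lambda_\chi=1$ when $m_\chi\neq0$, and Step~1 gives $\lambda_\chi\leq1$ when $m_\chi=0$. This holds for real characters too. By~\eqref{key}, $\|m\|\geq w$. On the other hand, \eqref{norm} gives $\|m\|=h(m/\|m\|)\leq w$. So equality holds in the simplex mean width theorem, and $\psh{m}{g\cdot m}=-w^2/(N-1)$ for every $g\neq e$. Equivalently, $m$ has norm $w$, zero sum, and Fourier coefficients of constant modulus at the nonzero frequencies.

\textbf{Step 5: conclusion.} For $t=0$, apply Step~4 to a constant sequence: every Karcher mean has the form just described. The function $F$ takes the same value $\E(\|Y\|^2)-w^2$ at all the vectors of this form. Being continuous and coercive, $F$ has a global minimizer, which is one of them. So they are all Fr\'echet means, and Part~3 is proved.

Step~4 and compactness also give $\tau_0,c>0$, depending only on $G$, with the following property. If $\tau\leq\tau_0$, then every Karcher mean has $\|m_\chi\|\geq c$ for all $\chi\neq1$. In that case $\lambda_\chi\leq1+\tau/c$ by~\eqref{mode}, and~\eqref{key} gives $\|m\|\geq w-(1+\frac{w}{2c})\tau$. If $\tau>\tau_0$, then $\|m\|\geq0\geq w-\frac{w}{\tau_0}\tau$. Together with the upper bound, this provides $C_G$ and completes Part~2. \qed

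\subsection{Proof of Theorem~\ref{theo2}}
We may assume that $\vartheta>0$. Put $\ell_{gg'}(y)=\|(g-g')^{\top}y\|$. Summing~\eqref{second} over an orthonormal basis gives $\sum d_{gg'}^{-1}\int_{W_{gg'}}\ell_{gg'}^2f_t\leq N$. By the Cauchy--Schwarz inequality and~\eqref{norm},
\begin{equation}
\sum\int_{W_{gg'}}\ell_{gg'}f_t\leq\sqrt N\,\|m\|.
\label{trace}
\end{equation}

Fix a pair, and write $\ell=\ell_{gg'}$. On the hyperplane of $W_{gg'}$, the function $f_t$ is at most $(2\pi)^{-1/2}$ times the density of a Gaussian law $\nu$, whose covariance is the identity of that hyperplane. The map $g-g'$ has operator norm at most $2$ and squared Frobenius norm at least $2\delta N$. Hence $\ell$ is $2$-Lipschitz and $\E_\nu(\ell^2)\geq2\delta N-4$. The Gaussian Poincar\'e inequality bounds the variance of $\ell$ by $4$, so $\E_\nu(\ell)\geq\sqrt{2\delta N}-\sqrt8$.

Put $x=4\sqrt{\log n}$ and
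\begin{equation*}
b=\sqrt{2\delta N}-\sqrt8-x=\sqrt{2N}\,\big(\vartheta+N^{-1/2}\big).
\end{equation*}
Gaussian concentration gives
\begin{equation*}
\E_\nu\big((b-\ell)^+\big)\leq\int_x^\infty e^{-u^2/8}\,du\leq\sqrt{2\pi}\,e^{-x^2/8}=\frac{\sqrt{2\pi}}{n^2}.
\end{equation*}
Since $\ell\geq b-(b-\ell)^+$, it follows that $\int_{W_{gg'}}\ell f_t\geq bA_{gg'}-n^{-2}$. There are fewer than $n^2/2$ pairs, so~\eqref{trace} yields $\sqrt N\|m\|\geq bP-\frac12$. We have $\vartheta+N^{-1/2}\leq1$ and $M_n\geq M_2=\pi^{-1/2}>\frac12$. Lemma~\ref{lem:area} therefore gives
\begin{equation*}
\|m\|\geq\big(\vartheta+N^{-1/2}\big)M_n-\tau-\frac1{2\sqrt N}\geq\vartheta M_n-\tau.
\end{equation*}
Returning to the original units gives the first inequality of the theorem. The second follows from $\sigma K\leq s\sqrt{n/(n-1)}\,M_n$. \qed

\end{document}
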